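# Oblique reflection, boundary currents and the zero-noise limit of probability flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-flow ODE of a normally reflected diffusion is the zero-noise member of a family of reflected diffusions with common marginals. We ask what this member is when the reflection is oblique, so that part of the flux is a current carried by the boundary. We show that it is in general a random process: it follows the ODE inside the domain, and each time it reaches the wall it makes a jump along the wall whose law we compute. This happens in smooth domains, with smooth coefficients and a density bounded away from zero.

Deterministic probability flows nevertheless exist, and are obtained by spreading the boundary current over a layer of width $\delta$. We identify every joint limit as $\delta$ and the noise variance $\varepsilon$ tend to zero. When the probability-flow velocity is not tangent to the wall, the limit is deterministic exactly when $\delta/\varepsilon\to\infty$. It is then an invertible flow with jumps and bounded compression. A rigidity result shows that no other correction of comparable size lowers this threshold: the conditional variance is always at least of order $\varepsilon/(\varepsilon+\delta)$.

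*Keywords:* oblique reflection; probability-flow ODE; boundary currents; zero-noise limits; spontaneous stochasticity.

## 1. Oblique reflection and probability flows in domains

### 1.1. Removing the noise from a reflected diffusion

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain with boundary $\Gamma$, surface measure $\sigma$, outer normal $\nu$ and inner normal $n=-\nu$. Given a tangent field $\tau$ on $\Gamma$, consider
$$dX_t=f(X_t,t)\,dt+dW_t+(n+\tau)(X_t,t)\,dL_t,\qquad X_t\in\bar\Omega,\tag{1.1}$$
where $L$ is the boundary local time. Write $p_t$ for the density of $X_t$, and $v=f-\frac12\nabla\log p$ for the probability-flow velocity [16].

For $\tau=0$, (1.1) is the forward process of a reflected diffusion model [14]. Cont [4, Corollary 5.1] proved in this case that, after early stopping, the ODE $\dot Z=v(Z,t)$ has a flow which stays in $\bar\Omega$ and transports $(p_t)$. The key fact is that $v$ is tangent to $\Gamma$. As in the whole space [9], the diffusion and the ODE are joined by a family of samplers with drift $v+\frac\varepsilon2\nabla\log p$ and noise $\sqrt\varepsilon\,dW$, all of which have the marginals $p_t$.

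### 1.2. Probability flows with a boundary current

For $\tau\ne0$ the flux has a singular part $\frac12p\tau\,\sigma$, which exchanges mass with the interior:
$$\partial_tp+\nabla\!\cdot(pv)=0\ \text{ in }\Omega,\qquad\boxed{\ p\,v\cdot\nu=\tfrac12\operatorname{div}_\Gamma(p\tau)\ \text{ on }\Gamma.\ }\tag{1.2}$$
The normal velocity
$$a:=v\cdot\nu$$
no longer vanishes. Whether there is a deterministic probability flow in this situation is left open in [4, Section 7].

The noise can still be reduced without changing the marginals, provided the reflection is tilted so as to maintain the boundary current:
$$dX_t=\big(v+\tfrac\varepsilon2\nabla\log p\big)dt+\sqrt\varepsilon\,dW_t+\big(n+\tfrac1\varepsilon\tau\big)dL_t,\qquad X_0\sim p_0.\tag{1.3}$$
At $\varepsilon=1$ this is (1.1). At $\varepsilon=0$ it has no meaning, which leads to our question:

> *What remains of an obliquely reflected diffusion when its noise is removed and its marginals are kept?*

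We answer it for every smooth triple $(p,v,\tau)$ satisfying (1.2) with $p>0$; this is Assumption (C) of Section 2. Nothing is assumed about the zeros of $a$ or the dynamics of $\tau$. The class contains (1.1) after early stopping. It is stable under the time reversal $(p_t,v_t,\tau_t)\mapsto(p_{T-t},-v_{T-t},-\tau_{T-t})$, so the results also apply to reverse-time samplers.

### 1.3. Main results

We first move the boundary current into the domain. Let $\rho$ be the distance to $\Gamma$, and extend $n$ and $\tau$ to a collar $\{\rho\le\rho_0\}$ as constants along normals. Fix $\chi\in C^\infty([0,\infty))$ with $\chi(0)=1$, $\chi'<0$ on $[0,1)$ and $\chi=0$ on $[1,\infty)$. For $0<\delta<\rho_0$ set
$$v^\delta:=v+\frac1p\nabla\!\cdot\big(p\,\chi(\rho/\delta)A\big),\qquad A:=\tfrac12(n\otimes\tau-\tau\otimes n),\tag{1.4}$$
with the divergence taken row by row. This field equals $v$ outside a layer of width $\delta$, and it involves $p$ only through the score $\nabla\log p$.

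**Theorem A (Confined flows; Section 3).** *Assume (C).*

*(i) If $a\not\equiv0$, no process with continuous paths in $\bar\Omega$ and marginals $p_t$ solves $\dot Z=v(Z,t)$ on every time interval that it spends in $\Omega$.*

*(ii) The field $v^\delta$ generates a flow of diffeomorphisms of $\bar\Omega$ transporting $p_0$ onto $p_t$. Its compressibility constant is at most $\max p/\min p$.*

We now have two parameters. Let $X^{\varepsilon,0}$ solve (1.3). For $\delta>0$ and $\varepsilon\ge0$ let $X^{\varepsilon,\delta}$ solve
$$dX_t=\big(v^\delta+\tfrac\varepsilon2\nabla\log p\big)dt+\sqrt\varepsilon\,dW_t+n\,dL_t,\qquad X_0\sim p_0.\tag{1.5}$$
All these processes have the marginals $p_t$. To describe their limits, freeze the time $t$ and let $(\Phi^t_s)_{s\in\mathbb R}$ be the flow of $\tau(\cdot,t)$ on $\Gamma$. For $z=(x,t)\in\Gamma\times[0,T]$ put
$$a_z(s):=a(\Phi^t_sx,t),\qquad a_z^-:=\max(-a_z,0).$$

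**Theorem B (The zero-noise limit; Section 4).** *Assume (C), and let $(\varepsilon,\delta)\to(0,0)$ with $\delta/(\varepsilon+\delta)\to\lambda\in[0,1]$. Then $X^{\varepsilon,\delta}$ converges in finite-dimensional distributions to a process $Z^\lambda$. For each finite set of times, convergence also holds conditionally on $X_0=x$, for a.e. $x$.*

*The process $Z^\lambda$ solves $\dot Z=v(Z,t)$ in $\Omega$. On reaching the wall at $z=(x,t)$, it jumps instantly to $\Phi^t_S(x)$ and re-enters $\Omega$. Given the past, $S$ has the law of the variable $S_z$ of Definition 4.1. The marginals of $Z^\lambda$ are $p_t$, and its expected number of jumps is*
$$\int_0^T\!\!\int_\Gamma p\,a^+\,d\sigma\,dt=\frac14\int_0^T\!\!\int_\Gamma|\operatorname{div}_\Gamma(p\tau)|\,d\sigma\,dt.\tag{1.6}$$
*Moreover:*

*(i) For $\lambda=0$, and in particular for the family (1.3),*
$$\mathbb P(S_z\ge s)=\exp\Big(-2\int_0^sa_z^-\Big).\tag{1.7}$$

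*(ii) For $\lambda=1$,*
$$S_z=\inf\Big\{s>0:\int_0^sa_z=0\Big\}.\tag{1.8}$$
*Thus $Z^1_t=\mathcal Z_t(X_0)$ for deterministic maps $\mathcal Z_t$, independent of $\chi$. These maps are invertible up to null sets, with compressibility constant at most $\max p/\min p$.*

*(iii) If $a\not\equiv0$ and $\lambda<1$, then $Z^\lambda$ is not a function of $X_0$.*

By (1.2), $\exp(2\int_0^sa_z)$ is the Jacobian of $\Phi_s^t$ with respect to $p_t\sigma$. Under (1.8), the particle leaves the wall when this Jacobian first returns to $1$. In a disc with a constant angle of reflection, it moves to the next point of the circle where the density has the same value. Under (1.7), it leaves at the rate at which the logarithm of the Jacobian decreases, with no memory of where it arrived.

The main difficulty is that a limiting trajectory could graze the wall, be captured by an orbit of $\tau$, or jump infinitely often. We exclude all three without studying the dynamics of $\tau$, by using the exact knowledge of the marginals before the limit.

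### 1.4. Sharpness and rigidity

The threshold $\delta\asymp\varepsilon$ is not a feature of the choice (1.4). Call a smooth field $w$ on $\bar\Omega\times[0,T]$ a *$(\delta,K_0)$-correction* of $v$ if
$$\partial_tp+\nabla\!\cdot(pw)=0,\qquad w\cdot\nu=0\text{ on }\Gamma,\qquad w=v\text{ on }\{\rho\ge\delta\},\qquad|w|\le K_0/\delta.$$
A speed of order $1/\delta$ is what a layer of width $\delta$ needs to carry a current of order one. The field $v^\delta$ is such a correction, with $K_0$ independent of $\delta$.

**Theorem C (Rigidity; Section 6).** *Assume (C) and $a\not\equiv0$. There is a time $t_*\in(0,T)$, and for each $K_0$ there are $c,h_0>0$, with the following property. Let $\varepsilon,\delta>0$ with $\varepsilon+\delta\le h_0$, and let $X$ solve (1.5) with $v^\delta$ replaced by any $(\delta,K_0)$-correction. Then*
$$\mathbb E\,\big|X_{t_*}-\mathbb E[X_{t_*}\mid X_0]\big|^2\ge c\,\frac{\varepsilon}{\varepsilon+\delta}.$$

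### 1.5. Relation to earlier work

The work on reflected diffusion models in [4, 5, 14, 18] concerns fluxes with $pv\cdot\nu=0$. Encoding an oblique derivative by an antisymmetric matrix is a classical device, which underlies the Dirichlet-form constructions cited in [2, Section 1]. The same algebra is used for nonreversible sampling in [15]. Theorem A(ii) is a short application of this idea, and our main contributions are Theorems B and C.

The closest probabilistic results are those of Burdzy and Marshall [3] and of Burdzy, Chen, Marshall and Ramanan [2]. They show that planar Brownian motion acquires jumps along the boundary as its reflection becomes tangential. There the noise stays of order one. Small noise with a fixed reflection field goes back to Anderson and Orey [1], and Freidlin, Koralov and Wentzell [7] obtain boundary jumps from strong trapping drifts. In (1.3) the noise and the reflection degenerate together, at a relative rate dictated by the marginals.

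Randomness that survives a zero-noise limit is called spontaneous stochasticity, and is usually produced by a rough velocity field; see for instance [10]. Here $v$ is smooth up to the wall. The proof of Theorem C starts from the identity between variance and dissipation emphasised by Drivas and Eyink [6]. A physical analogue of the threshold is the role of the boundary-layer Péclet number in the mixing of tracers by ocean boundary currents [19].

### 1.6. Outline

Section 2 collects preliminary facts and Section 3 proves Theorem A. Section 4 proves Theorem B, except for part (iii), and computes an example. Section 5 applies the results to (1.1). Section 6 proves Theorem C and deduces Theorem B(iii). Section 7 discusses consequences for sampling.

## 2. Definitions and preliminary results

**Assumption 2.1 (C).** The domain $\Omega$ is bounded, with $C^\infty$ boundary. The functions $p,v$ are $C^\infty$ on $\bar\Omega\times[0,T]$, and $\tau$ is a $C^\infty$ tangent field on $\Sigma:=\Gamma\times[0,T]$. They satisfy (1.2), with $p>0$ on $\bar\Omega\times[0,T]$ and $\int_\Omega p_0=1$.

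Put $\Sigma_\pm:=\{z\in\Sigma:\pm a(z)>0\}$. Since $\int_\Gamma pa\,d\sigma=0$ at each time, both sets are nonempty when $a\not\equiv0$. The same identity gives the equality in (1.6).

From now on $\rho$ is the signed distance to $\Gamma$, positive in $\Omega$. We choose $\rho_0$ so that $\rho$ and the nearest-point projection $\pi$ are smooth on $\{|\rho|\le2\rho_0\}$; there $n=\nabla\rho$. We extend $v$ and $\log p$ to smooth compactly supported functions on $\mathbb R^d\times\mathbb R$, and write $\Psi_{t,s}$ for the flow of $v$ from time $t$ to time $s$. We set $m:=-\chi'$. The letter $K$ denotes constants independent of $\varepsilon$ and $\delta$.

**Theorem 2.2 ([17]; [12, Theorem IV.5.3]).** *Let $\varepsilon>0$, let $F$ be a smooth drift and let $\tau'$ be a smooth tangent field. The equation*
$$dX=F\,dt+\sqrt\varepsilon\,dW+(n+\tau')\,dL$$
*has a weak solution from each starting point, which is unique in law and strong Markov. For $g\in C_c^\infty(\Omega)$ and $t_*\le T$, the problem*
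$$\partial_tu+F\cdot\nabla u+\tfrac\varepsilon2\Delta u=0,\qquad\partial_\nu u=\tau'\cdot\nabla u\ \text{ on }\Gamma,\qquad u(\cdot,t_*)=g\tag{2.1}$$
*has a solution in $C^{2,1}(\bar\Omega\times[0,t_*])$.*

By Itô's formula, $u(x,t)=\mathbb E[g(X_{t_*})\mid X_t=x]$.

**Lemma 2.3 (Marginals).** *Let $w$ be smooth, with $\partial_tp+\nabla\!\cdot(pw)=0$ in $\Omega$ and $p\,w\cdot\nu=\frac\varepsilon2\operatorname{div}_\Gamma(p\tau')$ on $\Gamma$. If $F=w+\frac\varepsilon2\nabla\log p$ and $X_0\sim p_0$, then $X_t\sim p_t$ for all $t$.*

*Proof.* Equation (2.1) reads $p(\partial_tu+w\cdot\nabla u)=-\frac\varepsilon2\nabla\!\cdot(p\nabla u)$. Hence
$$\frac d{dt}\int_\Omega up=\int_\Omega p(\partial_tu+w\cdot\nabla u)-\int_\Gamma u\,p\,w\cdot\nu=\frac\varepsilon2\int_\Gamma p\,(\tau'\cdot\nabla u-\partial_\nu u)=0.$$
It follows that $\mathbb E\,g(X_{t_*})=\int u(\cdot,0)p_0=\int gp_{t_*}$ for all $g\in C_c^\infty(\Omega)$. As $p_{t_*}$ has mass one, this determines the law. ∎

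The choice $(w,\tau')=(v,\tau/\varepsilon)$ shows that (1.3) has the marginals $p_t$.

**Definition 2.4 (Flights).** Let $\zeta=(x,t)$ with $t<T$, and suppose that $x\in\Omega$ or $\zeta\in\Sigma_-$. The *flight* from $\zeta$ is the curve $\gamma_\zeta(s)=\Psi_{t,s}(x)$, run until $T\wedge\theta(\zeta)$, where
$$\theta(\zeta):=\inf\{s\in(t,T]:\gamma_\zeta(s)\in\Gamma\}\in(t,T]\cup\{\infty\}.$$
If $\theta=\theta(\zeta)$ is finite, $(\gamma_\zeta(\theta),\theta)$ is the *arrival point*. At that point $a\ge0$.

**Lemma 2.5 (Flux through the wall).**

*(a) Let $N\subset\Sigma$ be Borel with $\int_N|a|\,d\sigma\,dt=0$. For each $t<T$, the set of $x\in\Omega$ such that the flight from $(x,t)$ arrives in $N$ is Lebesgue-null.*

*(b) Let $E\subset\Sigma_+\cap\{t>0\}$ be compact. For small $\eta>0$, the tube*
$$E_\eta:=\{(\Psi_{s,t}(y),t):(y,s)\in E,\ s-\eta<t<s\}$$
*lies in $\Omega\times(0,T)$, and $\int_{E_\eta}p\,dx\,dt=\eta\int_Ep\,a\,d\sigma\,ds$.*

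*Proof.* We have $\partial_s\Psi_{s,t}(y)=-D\Psi_{s,t}(y)\,v(y,s)$. So the map $\Sigma\ni(y,s)\mapsto\Psi_{s,t}(y)$ has Jacobian $|a(y,s)|\det D\Psi_{s,t}(y)$, and the area formula gives (a).

In (b), transversality and compactness place the tube in $\Omega\times(0,T)$. Its parametrisation is then injective, because $(y,s)$ is the arrival point. The continuity equation gives $p(\Psi_{s,t}y,t)\det D\Psi_{s,t}(y)=p(y,s)$, and the formula follows. ∎

## 3. Confined flows

### 3.1. Proof of Theorem A

*(i)* Suppose that $Z$ is such a process. Apply Lemma 2.5(b) to a compact set $E\subset\Sigma_+\cap\{0<t<T\}$ of positive measure. With positive probability $(Z_t,t)$ visits $E_\eta$, and therefore reaches $E$.

In a neighbourhood of $E$, the function $\rho$ decreases strictly along the ODE. A continuous path therefore cannot leave $\Gamma$ before it leaves that neighbourhood. So with positive probability $Z$ spends a positive time on $\Gamma$. This contradicts $\mathbb P(Z_t\in\Gamma)=0$ for all $t$.

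*(ii)* Put $b:=p^{-1}\nabla\!\cdot(pA)$. Since $An=-\tau/2$,
$$v^\delta=v+\chi(\rho/\delta)\,b+\frac{m(\rho/\delta)}{2\delta}\,\tau.\tag{3.1}$$
The matrix $A$ is antisymmetric and $\nabla n=\nabla^2\rho$ is symmetric, so
$$p\,b\cdot n=\nabla\!\cdot(pA^\top n)=\tfrac12\nabla\!\cdot(p\tau).$$
On $\Gamma$ this equals $\frac12\operatorname{div}_\Gamma(p\tau)=pa$. Consequently, uniformly in $\delta$,
$$v^\delta\cdot n=-a(\pi x,t)\big(1-\chi(\rho/\delta)\big)+O(\rho).\tag{3.2}$$
In particular $v^\delta$ is tangent to $\Gamma$, and generates diffeomorphisms of $\bar\Omega$.

The double divergence of an antisymmetric matrix field vanishes, so $\partial_tp+\nabla\!\cdot(pv^\delta)=0$. By Liouville's formula the flow transports $p_0$ onto $p_t$. Since $1\le p_0/\min p$, the image of Lebesgue measure has density at most $p_t/\min p$. ∎

### 3.2. The wall clock

By Theorem A(ii) and Lemma 2.3 with $(w,\tau')=(v^\delta,0)$, the processes (1.5) have the marginals $p_t$. With the convention $\chi(\cdot/0)=0$, equations (1.3) and (1.5) take the common form
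$$dX=\big(v+\chi(\rho/\delta)b+\tfrac\varepsilon2\nabla\log p\big)dt+\sqrt\varepsilon\,dW+n\,dL+\tau\,d\mathcal C.\tag{3.3}$$
Here the *wall clock* $\mathcal C$ starts from $0$ and satisfies
$$d\mathcal C=\frac{m(\rho(X)/\delta)}{2\delta}\,dt\quad(\delta>0),\qquad d\mathcal C=\frac{dL}\varepsilon\quad(\delta=0).$$

**Lemma 3.1.** *If $\varepsilon+\delta<\rho_0$ and $X_0\sim p_0$, then $\mathbb E\,\mathcal C_T\le K$.*

*Proof.* For $\delta>0$ this follows from $\mathbb P(\rho(X_t)\le\delta)\le K\delta$.

For $\delta=0$, apply Itô's formula to $\varepsilon(1-\chi(\rho/\varepsilon))$. This function takes values in $[0,\varepsilon]$. The $dt$ term is bounded by $K\mathbf 1_{\{\rho\le\varepsilon\}}$, and the boundary term is $m(0)\,dL$. Hence $m(0)\,\mathbb EL_T\le K\varepsilon$, with $m(0)>0$. ∎

## 4. The zero-noise limit

### 4.1. The wall process

At distances and times of order $\varepsilon+\delta$, a particle near the wall is described by the following process.

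**Definition 4.1.** Let $z\in\Sigma_+$ and $\lambda\in[0,1]$. The *wall process* $(Y,C)$ starts from $(1,0)$ and solves
$$dY_r=-a_z(C_r)\big(1-\chi(Y_r/\lambda)\big)dr+\sqrt{1-\lambda}\,dB_r+d\Lambda_r,\tag{4.1}$$
$$dC_r=\frac{m(Y_r/\lambda)}{2\lambda}\,dr\quad(\lambda>0),\qquad C=\Lambda\quad(\lambda=0).$$
Here $B$ is a standard Brownian motion and $\Lambda$ is the Skorokhod regulator keeping $Y\ge0$. We set $S_z:=\lim_{r\to\infty}C_r\in[0,\infty]$.

The coefficients and the one-dimensional Skorokhod map are Lipschitz. Picard iteration therefore gives a unique solution, continuous in $z$ on bounded time intervals. In particular $S_z$ is measurable in $z$.

Let $I_z(s):=\int_0^sa_z$, and let $s_z\in(0,\infty]$ be its first positive zero. Call $z\in\Sigma_+$ *degenerate* if $s_z<\infty$ and $a_z(s_z)=0$. Let $N\subset\Sigma$ be the union of the degenerate points, the set $\{a=0\}$ and $\Gamma\times\{T\}$.

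**Lemma 4.2 (Leaving the wall).** *We have $\int_N|a|\,d\sigma\,dt=0$. For $z\in\Sigma_+\setminus N$:*

*(a) almost surely on $\{S_z<\infty\}$, we have $Y_r\to\infty$, $C_r=S_z$ for large $r$, and $a_z(S_z)<0$;*

*(b) formula (1.7) holds if $\lambda=0$, and formula (1.8) holds if $\lambda=1$.*

*Proof.* *Step 1: the degenerate set.* Fix $t$, and let $D\subset\Gamma$ be the set of points degenerate at time $t$. For $y\in\Gamma$ write $I=I_{(y,t)}$. If $\Phi^t_sy\in D$, then $I'(s)>0$ and $I(s)$ is a critical value of $I$. By Sard's theorem these $s$ form a null set. Fubini's theorem gives $\int_0^1\sigma(\Phi^t_{-s}D)\,ds=0$, hence $\sigma(D)=0$.

*Step 2: the case $\lambda=1$.* Here $Y>0$, $\Lambda=0$, and differentiation gives the first integral
$$\big(1-\chi(Y_r)\big)\,e^{2I_z(C_r)}=1.$$
Since $a_z(0)>0$, $Y$ immediately drops below $1$, so $S_z>0$. The first integral gives $I_z(C_r)\ge0$. If $s_z$ is finite, $I_z$ changes sign there; hence $S_z\le s_z$.

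If $S_z<s_z$, then $Y_r$ would converge to a limit less than $1$. The derivative of $C$ would then be bounded below for large $r$, which is impossible. Thus $S_z=s_z$. When $s_z$ is finite, $\dot Y_r\to-a_z(s_z)>0$, and (a) follows.

*Step 3: part (a) for $\lambda<1$.* The drift of $Y$ is bounded. Compare $Y$ with reflected Brownian motion, using Girsanov's theorem and the Cauchy–Schwarz inequality. This gives $c>0$ such that, from any state with $Y\le2$, the clock $C$ gains at least $c$ in unit time with probability at least $c$. By the conditional Borel–Cantelli lemma, almost surely on $\{S_z<\infty\}$ there is an integer $l$ with $Y>2$ on $[l,\infty)$.

For fixed $l$, on this event $C_r=C_l$ for $r\ge l$, and
$$Y_r=Y_l-a_z(C_l)(r-l)+\sqrt{1-\lambda}\,(B_r-B_l).$$
Given the past at time $l$, the right-hand side almost surely falls below $2$ if $a_z(C_l)\ge0$. It tends to infinity otherwise. This proves (a).

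*Step 4: the law for $\lambda=0$.* Put $q:=2a_z^-$, so that $\frac12q^2+a_zq=0$ and $q(0)=0$. The process $q(\Lambda)$ is continuous, has finite variation, and varies only when $Y=0$. Hence $d(q(\Lambda)Y)=q(\Lambda)\,dY$. By Itô's formula,
$$M_r:=\exp\Big(-q(\Lambda_r)Y_r+\int_0^{\Lambda_r}q\Big)$$
is a local martingale with $M_0=1$.

Stop $M$ when $\Lambda$ reaches $s>0$; the stopped process is bounded. If $s$ is reached, the final value is $\exp\int_0^sq$. If not, $M_r\to0$ by (a). Optional stopping gives (1.7). ∎

The lemma does not assert that $S_z$ is finite. Finiteness will come from Lemma 3.1.

### 4.2. Flights and passages

Fix a sequence $(\varepsilon_k,\delta_k)$ as in Theorem B. Write $h_k=\varepsilon_k+\delta_k$, $\lambda_k=\delta_k/h_k$ and $X^k=X^{\varepsilon_k,\delta_k}$. We say that $X^k$ *enters* when $\rho(X^k)\le h_k$, and that it then *exits* at the next time when $\rho(X^k)\ge\sqrt{h_k}$. Entry and exit points are points of space-time. In $\{\rho>h_k\}$ the process solves
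$$dX=\big(v+\tfrac{\varepsilon_k}2\nabla\log p\big)dt+\sqrt{\varepsilon_k}\,dW.\tag{4.2}$$
The next lemma uses only this fact.

**Lemma 4.3 (Flight lemma).** *Start $X^k$ at $(x_k,t_k)\to\zeta=(x,t)$, where $\zeta$ is as in Definition 2.4 and $\rho(x_k)>h_k$. Put*
$$e_k:=\exp\big(-|a(\zeta)|\,(\rho(x_k)/h_k-1)\big)\ \text{ if }\zeta\in\Sigma_-,\qquad e_k:=0\ \text{ if }x\in\Omega.$$
*Let $s\le T$ satisfy $t<s<\theta(\zeta)$. Outside an event of probability at most $e_k+o(1)$:*

*(a) $X^k$ does not enter during $[t_k,s]$, and stays within $o(1)$ of $\gamma_\zeta$ on that interval;*

*(b) if $\theta(\zeta)<T$ and the arrival point lies in $\Sigma_+$, the first entry point is within $o(1)$ of the arrival point.*

*Proof.* Let $\tilde X^k$ solve (4.2) in $\mathbb R^d$ with the same starting point and noise. It agrees with $X^k$ until the first entry. By Gronwall's lemma it converges uniformly, in probability, to $\Psi_{t,\cdot}(x)$. This proves (a) when $x\in\Omega$.

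Let $\zeta\in\Sigma_-$. For a small fixed $\eta>0$, with probability $1-o(1)$, the drift of $\rho(\tilde X^k)$ is at least $|a(\zeta)|/2$ on $[t_k,t+\eta]$. On that interval $\rho(\tilde X^k)$ then dominates a Brownian motion started at $\rho(x_k)$, with this drift and variance $\varepsilon_k$. The latter ever reaches $h_k$ with probability
$$\exp\big(-|a(\zeta)|(\rho(x_k)-h_k)/\varepsilon_k\big)\le e_k,$$
read as $0$ if $\varepsilon_k=0$. On $[t+\eta,s]$ the flight stays at positive distance from $\Gamma$. This gives (a).

For (b), use (a) with $s$ close to $\theta(\zeta)$, and note that $\rho(\Psi_{t,\cdot}(x))$ is negative just after $\theta(\zeta)$. ∎

**Lemma 4.4 (Passage lemma).** *Start $X^k$ at $(x_k,t_k)\to z=(x,t)\in\Sigma_+\setminus N$, with $\rho(x_k)=h_k$.*

*(a) For every $s>0$, $\liminf_k\mathbb P(\mathcal C^k_T-\mathcal C^k_{t_k}>s)\ge\mathbb P(S_z>s)$.*

*(b) If $S_z<\infty$ almost surely, the first exit point converges in law to $(\Phi^t_{S_z}x,t)$.*

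*Proof.* *Step 1: rescaling.* Fix $r_0>0$. For $0\le r\le r_0$, put $t_k(r)=t_k+h_kr$ and
$$Y^k_r=\frac{\rho(X^k_{t_k(r)})}{h_k},\qquad\xi^k_r=\pi(X^k_{t_k(r)}),\qquad C^k_r=\mathcal C^k_{t_k(r)}-\mathcal C^k_{t_k},\qquad\Lambda^k_r=\frac{L^k_{t_k(r)}-L^k_{t_k}}{h_k}.$$
We stop these processes when $X^k$ leaves the collar.

Apply Itô's formula to $\rho$ and $\pi$ in (3.3). Use (3.2), $D\pi\,n=0$ and $D\pi\,\tau=\tau+O(\rho)$, together with the fact that $\mathcal C^k$ grows only where $\rho\le\delta_k$. We obtain
$$dY^k=\Big[-a(\xi^k,t_k(r))\big(1-\chi(Y^k/\lambda_k)\big)+O\big(h_k(1+Y^k)\big)\Big]dr+\sqrt{1-\lambda_k}\,dB^k+d\Lambda^k,\tag{4.3}$$
$$d\xi^k=\big[\tau(\xi^k,t_k(r))+O(h_k)\big]dC^k+O(h_k)\,dr+dM^k.\tag{4.4}$$
Here $B^k$ is a standard Brownian motion, and $M^k$ is a martingale with quadratic variation $O(h_k^2r_0)$.

The drift in (4.3) is bounded. By the Skorokhod formula, $\sup_{r\le r_0}Y^k_r$ and $\Lambda^k_{r_0}$ are bounded in $L^1$. In particular the stopping occurs with probability $o(1)$. In Steps 2 and 3, $o(1)$ means convergence to zero in probability, uniformly on $[0,r_0]$.

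*Step 2: the clock.* If $\lambda>0$, then $C^k_{r_0}$ is bounded. If $\lambda=0$, we claim that
$$\int_0^{r_0}\chi(Y^k/\lambda_k)\,dr=o(1),\qquad C^k-\Lambda^k=o(1).\tag{4.5}$$
This is immediate when $\delta_k=0$. Otherwise put $H_k(y):=\int_0^y\chi(y'/\lambda_k)\,dy'\in[0,\lambda_k]$. Itô's formula for a primitive of $H_k$ has no boundary term, and gives
$$(1-\lambda_k)\,\mathbb E\int_0^{r_0}\chi(Y^k/\lambda_k)\,dr\le K\lambda_k.$$
This is the first assertion. Itô's formula for $H_k$ itself reads
$$dH_k(Y^k)=\chi(Y^k/\lambda_k)\,d(Y^k-\Lambda^k)+d\Lambda^k-(1-\lambda_k)\,dC^k.$$
After integration, the left side and the first term on the right are $o(1)$. This proves (4.5). In all cases $C^k_{r_0}$ is tight.

*Step 3: convergence to the wall process.* Apply Gronwall's lemma to (4.4), in the continuous increasing clock $C^k$. It gives
$$\xi^k_r=\Phi^t_{C^k_r}(x)+o(1).$$
So $a(\xi^k,t_k(r))=a_z(C^k)+o(1)$. By (4.3), and by (4.5) when $\lambda=0$, the triple $(Y^k,C^k,\Lambda^k)$ satisfies the integral equations of Definition 4.1, driven by $B^k$, up to errors $o(1)$. By the Lipschitz property of the Skorokhod map and Gronwall's lemma, it is within $o(1)$ of the exact solution driven by $B^k$. Therefore
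$$\big(Y^k_{r_0},\,C^k_{r_0},\,X^k_{t_k(r_0)}\big)\Longrightarrow\big(Y_{r_0},\,C_{r_0},\,\Phi^t_{C_{r_0}}x\big).\tag{4.6}$$
Since $t<T$, letting $r_0\to\infty$ proves (a).

*Step 4: the exit.* Let $\eta>0$. Using Lemma 4.2(a), choose $c>0$, then $R>1$, then $r_0$, so that
$$\mathbb P\big(a_z(S_z)<-c\big)>1-\eta,\qquad e^{-c(R-1)}<\eta,\qquad\mathbb P\big(Y_{r_0}>R,\ C_{r_0}=S_z\big)>1-\eta.$$
By Step 1, the exit occurs after $t_k(r_0)$ with probability $1-o(1)$.

Realise (4.6) as almost sure convergence, and apply Lemma 4.3(a) from time $t_k(r_0)$. Outside an event of probability at most $3\eta+o(1)$, the process then follows the flight from $(\Phi^t_{S_z}x,t)$. That flight leaves $\Gamma$ at once. So the height $\sqrt{h_k}$ is reached within time $o(1)$, and within distance $o(1)$ of $\Phi^t_{S_z}x$. As $\eta$ is arbitrary, (b) follows. ∎

### 4.3. Proof of Theorem B, except part (iii)

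*Step 1: the chain of arrivals and departures.* Put $\zeta_0=(X_0,0)$. Given $\zeta_j$, let $z_{j+1}=(x,t)$ be the arrival point of its flight. Draw $S_{j+1}$ from the law of $S_{z_{j+1}}$, and set $\zeta_{j+1}=(\Phi^t_{S_{j+1}}x,t)$. If $\theta(\zeta_j)=\infty$, all later terms equal an isolated cemetery state. Write $t(\zeta_j)$ for the time coordinate of $\zeta_j$. Call a starting point *regular* if its flight does not arrive in $N$.

Let $z^k_j$ and $\zeta^k_j$ be the successive entry and exit points of $X^k$, with $\zeta_0^k=\zeta_0$. Those which do not occur by time $T$ equal the cemetery state. We prove the following by induction.

$(\mathrm H_j)$ *For a.e. starting point $x$: almost surely, up to the cemetery state, $\zeta_0,\dots,\zeta_{j-1}$ are regular and $S_1,\dots,S_j$ are finite; and $(z_1^k,\zeta^k_1,\dots,z^k_j,\zeta^k_j)$ converges in law to $(z_1,\zeta_1,\dots,z_j,\zeta_j)$.*

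The statement $(\mathrm H_0)$ is empty. Assume $(\mathrm H_j)$. By Lemma 4.2(a), the flight from $\zeta_j$ is defined. We apply Lemmas 4.3 and 4.4 at random starting points by means of the strong Markov property and Skorokhod's representation theorem. In Steps 2–4 we take $X_0\sim p_0$. Since $p_0>0$, almost sure statements then hold for a.e. starting point.

*Step 2: the next flight is regular.* Fix $t\in(0,T]$ and a continuous $g\ge0$. The events that $X^k$ is between $\zeta^k_i$ and its next entry at time $t$ are disjoint as $i$ varies. At an exit point the quantity $e_k$ of Lemma 4.3 tends to zero. Lemma 4.3(a) and Fatou's lemma therefore give
$$\sum_{i\le j}\mathbb E\big[g(\gamma_{\zeta_i}(t));\ t(\zeta_i)<t<\theta(\zeta_i)\big]\le\liminf_k\mathbb E\,g(X^k_t)=\int_\Omega g\,p_t.\tag{4.7}$$

If $\zeta_j$ is not regular, then $(\gamma_{\zeta_j}(t),t)$ is not regular for some rational $t\in(t(\zeta_j),\theta(\zeta_j))$. By (4.7) and Lemmas 2.5(a) and 4.2, this has probability zero. Lemma 4.3(b) now extends the joint convergence to $z^k_{j+1}$.

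*Step 3: the next passage ends.* By Lemma 4.4(a), Fatou's lemma and Lemma 3.1,
$$\mathbb P\big(z_{j+1}\in\Sigma,\ S_{j+1}>s\big)\le\liminf_k\mathbb P(\mathcal C^k_T>s)\le K/s.$$
So $S_{j+1}$ is almost surely finite. Lemma 4.4(b) thus applies at almost every value of $z_{j+1}$ in $\Sigma$, and yields $(\mathrm H_{j+1})$.

*Step 4: counting the jumps.* Let $Z^\lambda$ be the concatenation of the flights, defined for now up to a possible accumulation time of the jumps. Letting $j\to\infty$ in (4.7) shows that the law of $Z^\lambda_t$, restricted to the event that $t$ is interior to a flight, is at most $p_t\,dx$.

Take $E$ and $\eta$ as in Lemma 2.5(b). Flights start at time $0$ or on $\Gamma$, so none starts in $E_\eta$. The time spent in $E_\eta$ is therefore exactly $\eta$ times the number of arrivals in $E$. Hence
$$\mathbb E\,\#\{j:z_j\in E\}=\frac1\eta\,\mathbb E\int\mathbf 1_{E_\eta}(Z^\lambda_t,t)\,dt\le\int_Ep\,a\,d\sigma\,dt.\tag{4.8}$$
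Exhaust $\Sigma_+\cap\{t>0\}$ by compact sets. The number of jumps has finite mean, so $Z^\lambda$ is defined on all of $[0,T]$. By (4.8), a given time is almost surely not a jump time.

The law of $Z^\lambda_t$ is thus a probability measure bounded above by $p_t\,dx$, and so equals it. Then (4.8) is an equality, which proves (1.6).

*Step 5: conclusion.* Fix finitely many times. For a.e. starting point, almost surely there are finitely many jumps, and none occurs at these times. The statements $(\mathrm H_j)$ and Lemma 4.3(a) then give convergence of the joint law of $X^k$ at these times. Formulas (1.7) and (1.8) are Lemma 4.2(b).

Let $\lambda=1$. The compressibility bound follows from $(\mathcal Z_t)_\#p_0=p_t$, as in Theorem A. To invert $\mathcal Z_t$, consider a jump from $z$ of length $s_z$. For the reversed triple, the integral in (1.8), started from the landing point, is $s\mapsto I_z(s_z-s)$. Its first positive zero is $s_z$. The same rule applied to the reversed triple therefore retraces the trajectory. So $\mathcal Z_t$ is injective on a set of full measure, and its image has full measure because $p_t>0$. ∎

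### 4.4. An explicit example

Let $\Omega$ be the unit ball, and take
$$p\equiv|\Omega|^{-1},\qquad v\equiv e_1,\qquad\tau(x)=\frac2{d-1}\,(x_1x-e_1).$$
Then $a=x_1=\frac12\operatorname{div}_\Gamma\tau$, so (C) holds. The process (1.3) is an obliquely reflected Brownian motion with constant drift and uniform marginals.

Let $\vartheta$ be the angle from $e_1$. The flow of $\tau$ follows meridians, with $d\vartheta/ds=2\sin\vartheta/(d-1)$. Hence $2a_z\,ds=d\log\sin^{d-1}\vartheta$. In the limit, a particle crosses the ball along a chord parallel to $e_1$ and returns instantly along a meridian.

For $\lambda=1$, rule (1.8) sends $\vartheta$ to the supplementary angle. The particle repeats the same chord forever.

For $\lambda=0$, formula (1.7) shows that the distance $\ell$ from the new chord to the axis satisfies
$$\mathbb P(\ell\le y)=y^{d-1},\qquad0\le y\le1,$$
whatever the previous chord was. This coordinate is completely resampled at every visit to the wall, although the noise has been removed.

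## 5. Mimicking obliquely reflected diffusions

**Corollary 5.1 (Early-stopped oblique transport).** *Let $\Omega$, $f$ and $\tau$ be smooth, and let $X$ solve (1.1) with an arbitrary initial law on $\bar\Omega$. For every $t_0\in(0,T)$, the triple $(p,\,f-\frac12\nabla\log p,\,\tau)$ satisfies (C) on $[t_0,T]$. Theorems A, B and C apply on that interval.*

*Proof.* For this $v$, (1.2) is the regular oblique derivative problem
$$\partial_tp=\tfrac12\Delta p-\nabla\!\cdot(fp),\qquad\partial_\nu p+\tau\cdot\nabla p+(\operatorname{div}_\Gamma\tau-2f\cdot\nu)\,p=0\ \text{ on }\Gamma.\tag{5.1}$$
For an initial density in $C^\infty_c(\Omega)$ it has a smooth solution [12, Theorem IV.5.3]. Problem (5.1) is adjoint to (2.1) with $(F,\varepsilon,\tau')=(f,1,\tau)$. So $\int up$ is constant in time, and $p_t$ is the law of $X_t$.

The Green function of (5.1) is bounded by $Kt^{-d/2}$ [11, Chapter VI]. Schauder estimates, local in time [12, Section IV.10], then bound every derivative of $p$ on $\bar\Omega\times[t_0/2,T]$, uniformly over initial densities. By (2.1), $\mathbb E\,g(X_t)$ is weakly continuous in the initial law. Approximation and the Arzelà–Ascoli theorem give a smooth solution of (5.1) for every initial law.

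Positivity follows as in [4, Corollary 5.1]. The strong maximum principle gives it in $\Omega$. At a boundary zero, the tangential gradient would vanish, so (5.1) would give $\partial_\nu p=0$. This contradicts Hopf's lemma [13, Chapter II]. ∎

**Corollary 5.2 (Characterisation of normal reflection).** *Let $\tau$ be independent of time. The zero-noise limit of (1.3) on $[t_0,T]$ is a function of its starting point, for every initial law of (1.1) and every $t_0\in(0,T)$, if and only if $\tau\equiv0$.*

*Proof.* If $\tau\equiv0$ there are no jumps, by (1.6).

If $\tau\not\equiv0$, there is a smooth $q>0$ on $\Gamma$ with $\operatorname{div}_\Gamma(q\tau)\not\equiv0$. Indeed, either $q=1$ works, or any $q$ with $\tau\cdot\nabla q\not\equiv0$ does. Extend $q$ to a smooth positive function on $\bar\Omega$ satisfying the boundary condition in (5.1) at time $0$, and normalise it. With this initial density, $p$ and $\nabla p$ are continuous up to $t=0$ [12, Theorem IV.5.3]. So $a(\cdot,t_0)\not\equiv0$ for small $t_0$, and Theorem B(iii) applies. ∎

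**Remark 5.3 (Anisotropic noise).** Consider normal reflection with a constant, nondegenerate, anisotropic covariance. A linear change of variables turns this into (1.1), in general with $\tau\ne0$. The results therefore also concern preconditioned diffusions reflected along the Euclidean normal. The resulting drift along the wall is studied from a physical viewpoint in [8].

## 6. Rigidity: thin layers retain randomness

*Proof of Theorem C.* The idea is that small variance forces a solution of the backward equation to be almost constant across the layer. This is incompatible with the current that the layer must carry.

*Step 1: a test point.* Choose $\zeta=(x_0,t_0)\in\Sigma_-$ with $0<t_0<T$, and $t_*$ with $t_0<t_*<T\wedge\theta(\zeta)$. Let $O$ be a small relative neighbourhood of $\zeta$, with closure in $\bar\Omega\times(0,t_*)$. We may assume that $a\le-c_0<0$ on $\bar O\cap\Sigma$, and that $\theta>t_*$ on $\bar O$.

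Put $G(x,t):=\Psi_{t,t_*}(x)$. Its spatial differential $DG$ is invertible, and $\partial_tG+DG\,v=0$. Choose $g\in C_c^\infty(\Omega;\mathbb R^d)$ equal to the identity near $G(\bar O)$.

Suppose the conclusion fails for some $K_0$. Then there is a sequence of parameters and corrections $w$ along which
$$h:=\varepsilon+\delta\to0,\qquad hV/\varepsilon\to0,$$
where $V$ is the conditional variance in the statement. We omit the index of the sequence.

Let $u$ solve (2.1) componentwise, with $F=w+\frac\varepsilon2\nabla\log p$ and $\tau'=0$. By Itô's isometry and Lemma 2.3,
$$\varepsilon\int_0^{t_*}\!\!\int_\Omega p\,|\nabla u|^2=\mathbb E\,|g(X_{t_*})-u(X_0,0)|^2\le\operatorname{Lip}(g)^2\,V.$$
Consequently
$$h\,\|\nabla u\|^2_{L^2(\Omega\times(0,t_*))}\to0.\tag{6.1}$$

*Step 2: $u$ is close to $G$ throughout the layer.* For $(x,t)\in\bar O\cap\Sigma$ put
$$\omega(x,t):=\sup_{0\le y\le2h}|u-G|(x+yn,t).$$
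For each fixed $R\ge2$,
$$\omega(x,t)\le\int_0^{Rh}|\nabla u|(x+yn,t)\,dy+KRh+|u-G|(x+Rhn,t).$$
The integral of the first term over $\bar O\cap\Sigma$ is at most $K\sqrt{Rh}\,\|\nabla u\|_{L^2}$, which tends to zero by (6.1).

The last term is bounded. Since $X$ solves (4.2) in $\{\rho>h\}$, Lemma 4.3(a) shows that its upper limit is at most $Ke^{-c_0(R-1)}$. Letting $R\to\infty$ gives
$$\int_{\bar O\cap\Sigma}\omega\,d\sigma\,dt\to0.\tag{6.2}$$

*Step 3: testing the equation.* Take a smooth $\varphi\ge0$, compactly supported in $O$, with $\varphi(\zeta)>0$. Take a smooth cutoff $\kappa$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$\psi:=\kappa(\rho/h)\,(DG)^{-\top}\nabla\varphi,\qquad D_w:=\partial_t+w\cdot\nabla.$$
Multiply (2.1) by $p\psi$ and integrate over $\Omega\times(0,t_*)$. Since $\|\nabla\psi\|_{L^2}\le Kh^{-1/2}$ and $\varepsilon\le h$, (6.1) gives
$$\iint p\,\psi\cdot D_wu=\frac\varepsilon2\iint p\,\nabla u:\nabla\psi\to0.\tag{6.3}$$

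The pair $(p,pw)$ solves the no-flux continuity equation, so
$$\iint p\,\psi\cdot D_w(u-G)=-\iint p\,(u-G)\cdot D_w\psi.$$
Where $\rho\le\delta$, the cutoff equals $1$ and $|D_w\psi|\le K/\delta$. Where $\delta\le\rho\le2h$, we have $w=v$ and $|D_w\psi|\le K/h$. The integral of $|D_w\psi|$ along each normal segment is therefore bounded, and the right-hand side tends to zero by (6.2). Together with (6.3), this shows that
$$\iint p\,\psi\cdot D_wG\to0.\tag{6.4}$$

*Step 4: the contradiction.* We have $D_wG=DG\,(w-v)$, and the cutoff equals $1$ wherever $w\ne v$. Also $\nabla\!\cdot(p(w-v))=0$ in $\Omega$ and $(w-v)\cdot\nu=-a$ on $\Gamma$. Hence
$$\iint p\,\psi\cdot D_wG=\iint p\,\nabla\varphi\cdot(w-v)=-\int_\Sigma p\,\varphi\,a\,d\sigma\,dt.$$
This is a fixed positive number, contradicting (6.4). ∎

*Proof of Theorem B(iii).* Choose a sequence with $\varepsilon_k,\delta_k>0$ and $\lambda_k\to\lambda$. By Section 4.3, the conditional law of $X^k_{t_*}$ given $X_0=x$ converges for a.e. $x$. Dominated convergence and Theorem C give
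$$\mathbb E\,\big|Z^\lambda_{t_*}-\mathbb E[Z^\lambda_{t_*}\mid X_0]\big|^2\ge c\,(1-\lambda)>0.\qquad∎$$

## 7. Discussion and extensions

For smooth data and after early stopping, the existence question of [4, Section 7] has a positive answer, and there are two exact deterministic samplers. One integrates the corrected field (1.4). The other integrates the usual probability-flow ODE and applies the rule (1.8) at the wall. Both use $p$ only through its score.

The obstruction differs from the one in [4, Theorem B]. There the density vanishes at the wall, paths are continuous, and compression is unbounded. Here compression stays bounded, and keeping the usual ODE forces the paths to jump.

When $a\not\equiv0$, lowering the noise in (1.3) leads to neither deterministic sampler. It leads to the random rule (1.7). By Theorem C, a layer correction with speed $O(1/\delta)$ can remove this randomness only if its width is much larger than the noise variance. All these processes have the same marginals, so no test based on one-time distributions can tell them apart.

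We have not proved an upper bound matching the rate $\varepsilon/\delta$ of Theorem C when $\varepsilon\ll\delta$. Domains with corners, where the density may vanish or blow up along the edges, are also outside the present results.
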